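\documentclass{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{geometry}
\usepackage{enumitem}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem*{standingassumption}{Standing Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\range}{range}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\Prox}{Prox}
\DeclareMathOperator{\Proj}{Proj}
\DeclareMathOperator*{\argmin}{arg\,min}
\newcommand{\R}{\mathbb R}

\title{A Short Proof of Superlinear Convergence of a Proximal Newton Method for Simple Bilevel Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bai, Mordukhovich, Zeng, and Zhang recently introduced SiB-Newton, a proximal Newton method with a vanishing penalty parameter for simple bilevel optimization, and proved that it converges superlinearly. We give a short proof of their theorem for the same method, including inexact subproblems, approximate Hessians, nonisolated solutions, and the quadratic rate. The proof treats the computed Newton point as the exact minimizer of the penalized objective plus a smooth error. One splitting of the gradient of this error bounds the step length, the lower-level residual, and the distance to the solution set. The only results quoted are two standard consequences of metric subregularity, which the original proof also quotes.
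\end{abstract}

\section{Introduction}

Simple bilevel optimization selects, among the minimizers of one convex function, a point that is best for another. We consider the problem
\begin{equation}\label{simple}
\min_{x\in\R^n}F(x)\quad\text{s.t.}\quad x\in X:=\argmin_{z\in\R^n}\varphi(z),\qquad \varphi:=f+g,\quad f:=h\circ A,
\end{equation}
where $A\in\R^{m\times n}$, the functions $F,h,g$ are convex, and only $g$ may be nonsmooth. Its solution set is denoted by $S$.

Most algorithms for \eqref{simple} are of first order, such as those of Beck and Sabach \cite{BS} and Sabach and Shtern \cite{SS}. A large family works with the penalized objective
\[
\psi_\sigma:=\varphi+\sigma F
\]
for small $\sigma>0$. Solodov \cite{Sol} proved convergence of a descent method in which $\sigma$ tends to zero. Chen et al.\ \cite{CSJW} estimated the error caused by the penalty under H\"olderian error bounds, and Song et al.\ \cite{SSJ} obtained sharp exponents for it.

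For a fixed composite objective, proximal Newton methods are well understood. Lee et al.\ \cite{LSS} proved fast local convergence under strong convexity. Yue et al.\ \cite{YZS} replaced strong convexity by an error bound, and Mordukhovich et al.\ \cite{MYZZ} replaced it by metric subregularity. Lee and Wright \cite{LW} weakened the smoothness requirements. Bai, Mordukhovich, Zeng, and Zhang \cite{BMZZ} brought these methods to problem \eqref{simple}. They proved local superlinear convergence of a regularized Newton iteration (their Theorem~1) and optimality of the accumulation points of its globalization, SiB-Newton (Theorem~2). From these two results they derived their main theorem, the superlinear convergence of SiB-Newton (Theorem~3). We know of no other proof of these theorems.

The difficulty is that a point $s\in S$ need not be stationary for $\psi_\sigma$. Its residual can be of order $\sigma$, whereas the Newton model is only known to be strongly convex with a modulus $\sigma\alpha$, where $\alpha\to0$. The usual monotonicity argument, as in \cite[Lemma~2.1]{LW}, then bounds the step only by a multiple of $1/\alpha$. The proof in \cite{BMZZ} therefore establishes a growth inequality for the lower-level quadratic model (Lemma~1 there). It uses this inequality to locate the minimizer of an auxiliary exact model, which is then compared with the computed point (Lemma~5). It also needs separate distance estimates for the two branches of the algorithm (Propositions~4 and~5), and a normal-cone argument to show that the accumulation point is optimal (Theorem~2).

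Our contribution is a proof that does without these steps. We write the computed point as the exact minimizer of $\psi_\sigma+D$, where $D$ is smooth and
\[
\nabla D=a+\sigma u,\qquad a(\cdot)\in\range A^\top .
\]
The growth assumptions then apply directly to $\varphi$ and $F$, and need not be transferred to a model. First, the step is bounded by evaluating $\psi_\sigma+D$ at one test point. Second, one subgradient inequality gives the distance estimate for both branches. Third, this estimate holds near a lower-level solution that is not yet known to be optimal, so optimality of the limit comes out of the rate proof. Our Theorems~\ref{thm:local}--\ref{thm:main} contain the theorems with the same numbers in \cite{BMZZ}. Theorem~\ref{thm:cluster} is included for completeness and is not used for the main theorem.

The method, the progress measure, and the parameter rule are due to \cite{BMZZ}. So is the key observation that the lower-level Taylor remainder lies in $\range A^\top$ and is quadratic in the distances to $X$. We also keep the outline of their induction and, in condensed form, their arguments for the lower-level residual and for the vanishing of the progress measure. No result of \cite{BMZZ} is assumed. We work under the hypotheses of that paper.

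\begin{standingassumption}
The data of \eqref{simple} satisfy the following conditions.
\begin{enumerate}[label=(\alph*)]
\item $F:\R^n\to\R$ and $h:\R^m\to\R$ are convex and $C^2$, while $g:\R^n\to\R\cup\{+\infty\}$ is a proper closed convex function.
\item $\nabla F$ is Lipschitz on $\dom g$, and $\nabla h$ is Lipschitz on $\R^m$.
\item $X$ and $S$ are nonempty, and $\inf F>-\infty$.
\end{enumerate}
\end{standingassumption}

Section~\ref{sec:prelim} fixes notation and states the quoted results. Section~\ref{sec:local} treats the local iteration, and Section~\ref{sec:global} treats SiB-Newton.

\section{Preliminaries}\label{sec:prelim}

Norms are Euclidean or spectral, $\mathbb B_r(x)$ is an open ball, and $\Proj$ is the projection onto a closed convex set. We put
\[
\varphi^*:=\min\varphi,\qquad F^*:=\min_X F,\qquad \delta(x):=\dist(x,X).
\]
We write $p\lesssim q$ if $p\le Cq$ for a constant $C$ that depends only on the problem data, the reference point $\bar x$, and the fixed parameters of the method. A positive sequence $\omega_k\to0$ converges $Q$-superlinearly if $\omega_{k+1}/\omega_k\to0$, and $Q$-quadratically if $\omega_{k+1}/\omega_k^2$ is bounded. A nonnegative sequence dominated by such a sequence has the corresponding $R$-rate.

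The mapping $\Prox_g$ is nonexpansive, and $y=\Prox_g(v)$ holds exactly when $v-y\in\partial g(y)$. Fix $\bar\sigma>0$. For $0\le\sigma\le\bar\sigma$, define
\[
P_\sigma(x):=\Prox_g\bigl(x-\nabla f(x)-\sigma\nabla F(x)\bigr),\qquad R_\sigma(x):=\|x-P_\sigma(x)\|,\qquad R_L:=R_0 .
\]
The lower-level residual $R_L$ is continuous and vanishes exactly on $X$. For $x\in\dom g$, we have the familiar bounds
\begin{equation}\label{eq:prox}
R_L(x)\le\dist(0,\partial\varphi(x)),\qquad \dist\bigl(0,\partial\psi_\sigma(P_\sigma(x))\bigr)\lesssim R_\sigma(x).
\end{equation}
The first holds because $v\in\partial\varphi(x)$ implies $x=\Prox_g(x-\nabla f(x)+v)$. The second holds because, for $y=P_\sigma(x)$, the vector $x-y+\nabla(f+\sigma F)(y)-\nabla(f+\sigma F)(x)$ belongs to $\partial\psi_\sigma(y)$.

The mapping $\partial\varphi$ is \emph{metrically subregular} at $(\bar x,0)$, where $\bar x\in X$, if there is $\kappa>0$ with $\delta(w)\le\kappa\dist(0,\partial\varphi(w))$ for all $w$ near $\bar x$. We quote two consequences. The first is \cite[Proposition~2.2]{MYZZ} (see also \cite[Theorems~3.4 and~3.5]{DL}), and the second is \cite[Theorem~3.3]{AG}.

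\begin{proposition}\label{prop:eb}
If $\partial\varphi$ is metrically subregular at $(\bar x,0)$, then there is $c>0$ such that, for all $w$ near $\bar x$,
\begin{equation}\label{eq:lower}
\delta(w)\lesssim R_L(w),\qquad \varphi(w)-\varphi^*\ge c\,\delta(w)^2 .
\end{equation}
\end{proposition}

\section{The Regularized Proximal Newton Method and Its Local Rate}\label{sec:local}

In this section, we recall the local iteration of \cite{BMZZ} and its assumptions, and then prove its rate of convergence.

\subsection{The Newton Step}\label{sec:step}

Fix $\rho\in(0,1]$, $\gamma\in(0,1)$, and $\bar\alpha,c_\sigma,c_\alpha,c_\tau,c_r,M_B>0$. A \emph{state} is a triple $(x^k,G_k,\tau_k)$ with $x^k\in\dom g$, $G_k\ge\sqrt{R_L(x^k)}$, and $\tau_k>0$. Its progress measure is $\omega_k:=G_k+\tau_k$, which determines the parameters
\begin{equation}\label{eq:rule}
\sigma_k:=\min\{\bar\sigma,c_\sigma\omega_k^{2(1+\rho)}\},\quad
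\alpha_k:=\min\{\bar\alpha,c_\alpha\omega_k^\rho\},\quad
\tau_{k+1}:=\min\{\gamma\tau_k,c_\tau\omega_k^{1+\rho}\}.
\end{equation}
Choose a symmetric matrix $B_k\succeq0$ with $\|B_k\|\le M_B$, and put $H_k:=B_k+\sigma_k\alpha_kI$. Up to a constant, the Newton model of $\psi_{\sigma_k}$ is $m_k+g$, where
\[
m_k(w):=\langle\nabla f(x^k)+\sigma_k\nabla F(x^k),w-x^k\rangle+\tfrac12\langle w-x^k,H_k(w-x^k)\rangle .
\]
The \emph{Newton point} $\widehat x^{k+1}$ is obtained from any $\widetilde x^{k+1}\in\dom g$ such that
\begin{equation}\label{eq:inexact}
\widehat x^{k+1}=\Prox_g\bigl(\widetilde x^{k+1}-\nabla m_k(\widetilde x^{k+1})\bigr),\qquad
\|\widetilde x^{k+1}-\widehat x^{k+1}\|\le c_r\sigma_k\alpha_k\tau_k .
\end{equation}
With the step $d^k:=\widehat x^{k+1}-x^k$ and the Hessian error $E_k:=B_k-\nabla^2f(x^k)-\sigma_k\nabla^2F(x^k)$, define the exact-Hessian residual and the new measure by
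\begin{align}
\widetilde r^k&:=\widehat x^{k+1}-\Prox_g\bigl(\widehat x^{k+1}-\nabla m_k(\widehat x^{k+1})+E_kd^k\bigr),\label{eq:rtilde}\\
\widehat G_{k+1}&:=\frac{\|\widetilde r^k\|}{\sigma_k}+\|d^k\|^2+\alpha_k\|d^k\|+\sqrt{R_L(\widehat x^{k+1})},\qquad
\widehat\omega_{k+1}:=\widehat G_{k+1}+\tau_{k+1}.\label{eq:measure}
\end{align}
The \emph{local method} takes $(\widehat x^{k+1},\widehat G_{k+1},\tau_{k+1})$ as its next state. The rate results require
\begin{equation}\label{eq:hess}
\|E_k\|\le\kappa_H\sigma_k\alpha_k
\end{equation}
for a fixed $\kappa_H\ge0$. The restriction $\kappa_H<1$ of \cite{BMZZ} will not be needed.

When discussing one step, we drop the index $k$ and write $x:=x^k$, $y:=\widehat x^{k+1}$, and $\widehat\omega:=\widehat\omega_{k+1}$. If $\omega\le1$, then $\sigma$ and $\alpha$ are bounded above and below by positive multiples of $\omega^{2+2\rho}$ and $\omega^\rho$, respectively. Since $\rho\le1$ and $\alpha\tau\le\min\{\bar\alpha\tau,c_\alpha\omega^{1+\rho}\}$, it follows that
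\begin{equation}\label{eq:scales}
\omega^4\lesssim\sigma\lesssim\alpha\omega^2,\qquad \omega\lesssim\alpha,\qquad \alpha\tau\lesssim\tau_{k+1}\le\widehat\omega
\qquad\text{whenever }\omega\le1 .
\end{equation}

\subsection{Local Assumptions and Structural Properties}

The following are the four assumptions of \cite{BMZZ}. The last three refer to a point $\bar x\in X$.

\begin{assumption}\label{as1}
$h$ is strictly convex.
\end{assumption}
\begin{assumption}\label{as2}
$\partial\varphi$ is metrically subregular at $(\bar x,0)$.
\end{assumption}
\begin{assumption}\label{as3}
For some $\kappa_q>0$, every $p\in X$ near $\bar x$ satisfies $F(p)-F^*\ge\kappa_q\dist(p,S)^2$.
\end{assumption}
\begin{assumption}\label{as4}
$\nabla^2F$ is Lipschitz near $\bar x$, and $\nabla^2h$ is Lipschitz near $A\bar x$.
\end{assumption}

Under Assumption~\ref{as1}, the map $A$ is constant on $X$, a classical fact (cf.\ \cite{LT}). Indeed, two minimizers with different images would have a midpoint with a smaller value of $\varphi$. Thus $A(w-s)=A(w-\Proj_X(w))$ for $s\in X$. For all $w,x\in\R^n$, $s\in X$, and $a\in\range A^\top$, this gives
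\begin{equation}\label{eq:image}
|\langle a,w-s\rangle|\le\|a\|\,\delta(w),\qquad \|A(w-x)\|\le\|A\|\bigl(\delta(w)+\delta(x)\bigr).
\end{equation}

When Assumptions~\ref{as2}--\ref{as4} hold, we fix a ball $U:=\mathbb B_{3\epsilon}(\bar x)$ with $3\epsilon\le1$. We take it so small that \eqref{eq:lower} holds on $U$, the inequality of Assumption~\ref{as3} holds on $X\cap U$, and $\nabla^2F$ and $\nabla^2h$ are Lipschitz on $U$ and $A(U)$, respectively. Then, for some $M>0$,
\begin{equation}\label{eq:upper}
F(w)-F^*+M\delta(w)\ge\tfrac12\kappa_q\dist(w,S)^2\qquad\forall\,w\in U .
\end{equation}
To see this, note that $p:=\Proj_X(w)$ lies in $U$, because $\Proj_X$ is nonexpansive and fixes $\bar x$. Now apply Assumption~\ref{as3} at $p$, and use $F(p)-F(w)\lesssim\delta(w)$, $\dist(p,S)^2\ge\frac12\dist(w,S)^2-\delta(w)^2$, and $\delta(w)\le1$.

The next proposition turns approximate stationarity for $\psi_\sigma$ into approximate optimality for \eqref{simple}. An arbitrary error must be small compared with $\sigma$, but an error in $\range A^\top$ may be of order $\sigma$.

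\begin{proposition}\label{prop:dist}
Let Assumption~\ref{as1} hold, and suppose that $0\in\partial\psi_\sigma(y)+a+\sigma u$, where $\sigma>0$, $a\in\range A^\top$, and $y,u\in\R^n$. Then
\begin{equation}\label{eq:gap}
F(y)-F^*\le\|u\|\dist(y,S)+\frac{\|a\|}{\sigma}\,\delta(y).
\end{equation}
If also Assumptions~\ref{as2}--\ref{as4} hold and $y\in U$, then
\begin{equation}\label{eq:dist}
\dist(y,S)^2\lesssim\|u\|^2+\Bigl(1+\frac{\|a\|}{\sigma}\Bigr)R_L(y).
\end{equation}
\end{proposition}
\begin{proof}
Let $s:=\Proj_S(y)$. Since $\varphi(y)\ge\varphi(s)$, the subgradient inequality gives
\[
\sigma\bigl(F(y)-F^*\bigr)\le\psi_\sigma(y)-\psi_\sigma(s)\le-\langle a+\sigma u,y-s\rangle ,
\]
and \eqref{eq:gap} follows from \eqref{eq:image}. Inserting \eqref{eq:gap} into \eqref{eq:upper}, we obtain
\[
\dist(y,S)^2\lesssim\|u\|\dist(y,S)+(1+\|a\|/\sigma)\,\delta(y).
\]
Young's inequality and \eqref{eq:lower} now give \eqref{eq:dist}.
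\end{proof}

\subsection{Local Superlinear Convergence}

Throughout this subsection, Assumptions~\ref{as1}--\ref{as4} hold and every Newton step satisfies \eqref{eq:hess}. Lemma~\ref{lem:split} collects all errors of a step in one function. Lemma~\ref{lem:dist} then shows that the new measure bounds the new distance to $S$, and Lemma~\ref{lem:step} shows that the measure contracts whenever it bounds the current distance.

\begin{lemma}\label{lem:split}
There is a $C^1$ function $D:\R^n\to\R$ such that $Q:=\psi_\sigma+D$ is $\sigma\alpha$-strongly convex and is minimized at $y$. Its gradient has the form $\nabla D(w)=a(w)+\sigma u(w)$ with $a(w)\in\range A^\top$. If $\omega\le1$ and $x,w\in U$, then
\begin{equation}\label{eq:split}
\|a(w)\|\lesssim\delta(w)^2+\sigma,\qquad \|u(w)\|\lesssim\|w-x\|^2+\alpha\|w-x\|+\alpha\tau .
\end{equation}
Moreover, $\|\widetilde r\|\lesssim\sigma\alpha(\tau+\|d\|)$.
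\end{lemma}
\begin{proof}
Put $\zeta:=(I-H)(\widetilde x^{k+1}-y)$. By \eqref{eq:inexact}, we have $\zeta-\nabla m(y)\in\partial g(y)$ and $\|\zeta\|\lesssim\sigma\alpha\tau$. Hence $y=\Prox_g(y-\nabla m(y)+\zeta)$, and comparison with \eqref{eq:rtilde} gives $\|\widetilde r\|\le\|\zeta-Ed\|\lesssim\sigma\alpha(\tau+\|d\|)$.

The same inclusion says that $y$ minimizes the $\sigma\alpha$-strongly convex function $Q:=m+g-\langle\zeta,\cdot\rangle$. Thus $D=m-\langle\zeta,\cdot\rangle-f-\sigma F$, and $\nabla D=a+\sigma u$ with
\begin{align}
a(w)&:=A^\top\bigl[\nabla h(Ax)+\nabla^2h(Ax)A(w-x)-\nabla h(Aw)\bigr],\label{eq:a}\\
u(w)&:=\bigl[\nabla F(x)+\nabla^2F(x)(w-x)-\nabla F(w)\bigr]+\alpha(w-x)+\sigma^{-1}\bigl(E(w-x)-\zeta\bigr).\notag
\end{align}
The two brackets are Taylor remainders. The bound on $u$ follows from Assumption~\ref{as4}, \eqref{eq:hess}, and the bound on $\zeta$. By Assumption~\ref{as4} and \eqref{eq:image},
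\[
\|a(w)\|\lesssim\|A(w-x)\|^2\lesssim\delta(w)^2+\delta(x)^2 .
\]
Finally, $\delta(x)^2\lesssim R_L(x)^2\le\omega^4\lesssim\sigma$ by \eqref{eq:lower} and \eqref{eq:scales}.
\end{proof}

The vector $\zeta$ is the usual device for handling inexactness; see \cite[proof of Lemma~2.1]{LW} and \cite[Lemma~2]{BMZZ}. The optimality condition for $Q$ reads
\begin{equation}\label{eq:opt}
0\in\partial\psi_\sigma(y)+a(y)+\sigma u(y),
\end{equation}
which is the hypothesis of Proposition~\ref{prop:dist}.

\begin{lemma}\label{lem:dist}
There is $c_S>0$ such that $\dist(y,S)\le c_S\widehat\omega$ whenever $x,y\in U$ and $\widehat\omega\le\omega\le1$.
\end{lemma}
\begin{proof}
By \eqref{eq:lower} and \eqref{eq:measure}, $\delta(y)\lesssim R_L(y)\le\widehat\omega^2\le\omega^2$. Hence \eqref{eq:split} and \eqref{eq:scales} give $\|a(y)\|\lesssim\sigma$ and $\|u(y)\|\lesssim\|d\|^2+\alpha\|d\|+\alpha\tau\lesssim\widehat\omega$. Apply \eqref{eq:dist} to \eqref{eq:opt}.
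\end{proof}

We next bound the step. A long step would force $Q$ to decrease quickly along the segment from the nearest solution to $y$, and the growth of $\varphi$ rules this out.

\begin{lemma}\label{lem:step}
For every $b>0$, there are $\nu\in(0,1]$ and $c_\omega>0$ such that the conditions $\|x-\bar x\|<2\epsilon$, $\omega\le\nu$, and $\dist(x,S)\le b\omega$ imply
\[
\|d\|\le c_\omega\omega,\qquad \widehat\omega\le c_\omega\omega^{1+\rho}.
\]
\end{lemma}
\begin{proof}
In this proof, constants may also depend on $b$. They do not depend on $\nu$, which we decrease finitely many times.

Let $s:=\Proj_S(x)$. We claim that $\|y-s\|\lesssim\omega$. We may assume that $\|y-s\|>\omega$. Let $w$ be the point of the segment $[s,y]$ with $\|w-s\|=\omega$. Since $Q$ is $\sigma\alpha$-strongly convex with minimizer $y$,
\begin{equation}\label{eq:down}
Q(w)-Q(s)\le\frac{\omega}{\|y-s\|}\bigl(Q(y)-Q(s)\bigr)\le-\tfrac12\sigma\alpha\omega\|y-s\| .
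\end{equation}
Every $z\in[s,w]$ satisfies $\|z-x\|\le(b+1)\omega$, and so lies in $U$ if $\nu$ is small. Also $\delta(z)\le\delta(w)\le\omega$, because $\delta$ is convex and $s\in X$. Hence \eqref{eq:split} and $\tau\le\omega\lesssim\alpha$ give $\|a(z)\|\lesssim\delta(w)^2+\sigma$ and $\|u(z)\|\lesssim\alpha\omega$. By the mean value theorem and \eqref{eq:image},
\[
|D(w)-D(s)|\lesssim\delta(w)^3+\sigma\delta(w)+\sigma\alpha\omega^2 .
\]
On the other hand, \eqref{eq:lower} and \eqref{eq:upper} give $\psi_\sigma(w)-\psi_\sigma(s)\ge c\,\delta(w)^2-M\sigma\delta(w)$. For small $\nu$, half of the quadratic term absorbs the cubic term. Therefore, for some constant $C$,
\begin{equation}\label{eq:up}
Q(w)-Q(s)\ge\frac c2\,\delta(w)^2-C\sigma\delta(w)-C\sigma\alpha\omega^2\ge-\frac{C^2}{2c}\sigma^2-C\sigma\alpha\omega^2 .
\end{equation}
Since $\sigma\lesssim\alpha\omega^2$, comparing \eqref{eq:down} with \eqref{eq:up} proves the claim.

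It follows that $\|d\|\lesssim\omega$ and $\delta(y)\lesssim\omega$, and that $y\in U$ for small $\nu$. By \eqref{eq:prox}, \eqref{eq:opt}, \eqref{eq:split}, and \eqref{eq:lower},
\[
R_L(y)\le\|a(y)\|+\sigma\|u(y)+\nabla F(y)\|\lesssim\delta(y)^2+\sigma\lesssim\omega R_L(y)+\sigma .
\]
Thus $R_L(y)\lesssim\sigma$ for small $\nu$. Substituting these bounds and the bound on $\widetilde r$ from Lemma~\ref{lem:split} into \eqref{eq:measure}, we obtain $\widehat\omega\lesssim\alpha\omega+\omega^2+\sqrt\sigma+\tau_{k+1}\lesssim\omega^{1+\rho}$ by \eqref{eq:rule}.
\end{proof}

The local theorem follows by alternating the last two lemmas.

\begin{theorem}\label{thm:local}
Let Assumption~\ref{as1} hold, and let Assumptions~\ref{as2}--\ref{as4} hold at $\bar x\in X$. For every $c_b>0$, there are $\nu,c_\omega>0$ with the following property. Consider a finite or infinite run of the local method that satisfies \eqref{eq:hess} and starts from a state with
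\[
x^0\in\mathbb B_\epsilon(\bar x),\qquad \omega_0\le\nu,\qquad \dist(x^0,S)\le c_b\omega_0 .
\]
Then, with $b:=\max\{c_b,c_S\}$, every step of the run satisfies
\[
x^k\in\mathbb B_{2\epsilon}(\bar x),\qquad \dist(x^k,S)\le b\omega_k,\qquad \omega_{k+1}\le c_\omega\omega_k^{1+\rho}\le\omega_k/2 .
\]
An infinite run converges to a point $x^\infty\in S$. The measure $\omega_k$ tends to zero $Q$-superlinearly, and $\dist(x^k,S)$ and $\|x^k-x^\infty\|$ tend to zero $R$-superlinearly. For $\rho=1$, these rates are $Q$-quadratic and $R$-quadratic.
\end{theorem}
\begin{proof}
Take $\nu$ and $c_\omega$ from Lemma~\ref{lem:step}, and decrease $\nu$ so that $c_\omega\nu^\rho\le1/2$ and $2c_\omega\nu\le\epsilon$. The conditions
\begin{equation}\label{eq:inv}
\|x^k-\bar x\|+2c_\omega\omega_k<2\epsilon,\qquad \omega_k\le\nu,\qquad \dist(x^k,S)\le b\omega_k
\end{equation}
hold for $k=0$. If they hold at $k$, then Lemma~\ref{lem:step} gives $\|d^k\|\le c_\omega\omega_k$ and $\omega_{k+1}\le c_\omega\omega_k^{1+\rho}\le\omega_k/2$. These inequalities give the first two conditions at $k+1$, and Lemma~\ref{lem:dist} gives the third. So \eqref{eq:inv} holds throughout the run.

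For an infinite run, $\sum_{j\ge k}\|d^j\|\le2c_\omega\omega_k$. Hence $x^k$ has a limit $x^\infty$, and $\|x^k-x^\infty\|\le2c_\omega\omega_k$. The limit lies in $S$ because $\dist(x^k,S)\to0$. The rates follow from $\omega_{k+1}\le c_\omega\omega_k^{1+\rho}$.
\end{proof}

\section{Globalization and Convergence of SiB-Newton}\label{sec:global}

The SiB-Newton method \cite[Algorithm~1]{BMZZ} has a further parameter $\theta\in(0,1)$. It starts from $x^0\in\dom g$, $\tau_0>0$, and $G_0:=1+\sqrt{R_L(x^0)}$, and it stops if $G_k=0$. Otherwise iteration $k$ sets the parameters by \eqref{eq:rule} and proceeds as follows.

\paragraph{Unit-step trial.}
Compute a Newton point as in Section~\ref{sec:step}. If $\widehat\omega_{k+1}\le\theta\omega_k$, accept it by setting $x^{k+1}:=\widehat x^{k+1}$ and $G_{k+1}:=\widehat G_{k+1}$.

\paragraph{Fallback step.}
If the trial is rejected, put $\widehat\sigma_k:=\min\{\sigma_k,c_\sigma\tau_k^2\}$. Find $v^k\in\dom g$ with $R_{\widehat\sigma_k}(v^k)\le\widehat\sigma_k\tau_k$, and set
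\[
x^{k+1}:=P_{\widehat\sigma_k}(v^k),\qquad G_{k+1}:=\frac{R_{\widehat\sigma_k}(v^k)}{\widehat\sigma_k}+\sqrt{R_L(x^{k+1})}.
\]

Both branches produce a state. In \cite{BMZZ}, the point $v^k$ is computed by an inner proximal Newton loop with a line search. We use only its stopping test, so the results below hold for every infinite sequence that obeys these rules, whatever the inner solver. Constants in $O(\cdot)$ may depend on the sequence.

\subsection{An Auxiliary Result}

\begin{lemma}\label{lem:global}
Let $\{x^k\}$ be an infinite SiB-Newton sequence.
\begin{enumerate}[label=(\roman*)]
\item If $x^{k+1}$ is a fallback output, then $0\in\partial\psi_{\widehat\sigma_k}(x^{k+1})+\widehat\sigma_ku^k$ for some $u^k$ with $\|u^k\|\lesssim\min\{\tau_k,\omega_{k+1}\}$.
\item If $\{x^k\}$ is bounded, then $\omega_k\to0$ and all accumulation points lie in $X$.
\end{enumerate}
\end{lemma}
\begin{proof}
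Part (i) follows from \eqref{eq:prox}, since $R_{\widehat\sigma_k}(v^k)/\widehat\sigma_k\le\min\{\tau_k,\omega_{k+1}\}$. For a fallback output, (i) and \eqref{eq:prox} give $R_L(x^{k+1})\le\widehat\sigma_k\|u^k+\nabla F(x^{k+1})\|$, and therefore
\begin{equation}\label{eq:fallback}
\omega_{k+1}\le\tau_k\Bigl(2+\sqrt{c_\sigma\|u^k+\nabla F(x^{k+1})\|}\Bigr).
\end{equation}
If $\{x^k\}$ is bounded, we thus have $\omega_{k+1}\le\theta\omega_k+O(\tau_k)$ in both branches. Since $\tau_k\le\gamma^k\tau_0$, this gives $\omega_k\to0$. Then $R_L(x^k)\le\omega_k^2\to0$, so all accumulation points lie in $X$.
\end{proof}

\subsection{Global and Superlinear Convergence}

We first recover the result on accumulation points. It needs neither Assumptions~\ref{as3} and~\ref{as4} nor \eqref{eq:hess}, and it is not used afterwards.

\begin{theorem}\label{thm:cluster}
Let Assumption~\ref{as1} hold, and let $\bar x$ be an accumulation point of a bounded infinite SiB-Newton sequence. Then $\bar x\in X$. If $\bar x$ is an accumulation point of fallback outputs, or if Assumption~\ref{as2} holds at $\bar x$, then $\bar x\in S$.
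\end{theorem}
\begin{proof}
By Lemma~\ref{lem:global}, $\omega_k\to0$ and $\bar x\in X$, so it suffices to show that $F(\bar x)\le F^*$. For a limit of fallback outputs, this follows from Lemma~\ref{lem:global}(i) and \eqref{eq:gap} with $a=0$.

Otherwise Assumption~\ref{as2} holds, and $y\to\bar x$ along a subsequence of accepted steps. By \eqref{eq:measure}, $d\to0$ and $\widetilde r=o(\sigma)$. Hence $x$ and $z:=y-\widetilde r$ also tend to $\bar x$. With $a(y)$ defined by \eqref{eq:a}, the Lipschitz continuity of $\nabla f$ gives
\begin{align*}
\nabla m(y)-Ed&=\nabla f(y)+a(y)+\sigma\bigl(\nabla F(x)+\nabla^2F(x)d+\alpha d\bigr)\\
&=\nabla f(z)+\sigma\nabla F(z)+a(y)+o(\sigma).
\end{align*}
By \eqref{eq:rtilde}, $\widetilde r-\nabla m(y)+Ed\in\partial g(z)$. Thus $0\in\partial\psi_\sigma(z)+a(y)+\sigma u$ with $u\to0$. By \eqref{eq:lower} and $\widehat\omega\le\omega$, both $\delta(x)$ and $\delta(y)$ are $O(\omega^2)$. So are $\delta(z)\le\delta(y)+\|\widetilde r\|$ and, by \eqref{eq:image}, $\|Ad\|$. Since $h$ is $C^2$, we get $a(y)=o(\omega^2)$, and hence $\|a(y)\|\delta(z)=o(\omega^4)=o(\sigma)$. Now apply \eqref{eq:gap} at $z$ and pass to the limit.
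\end{proof}

We now prove the main theorem.

\begin{theorem}\label{thm:main}
Let $\bar x$ be an accumulation point of a bounded infinite SiB-Newton sequence $\{x^k\}$ whose trials satisfy \eqref{eq:hess}. Let Assumption~\ref{as1} hold, and let Assumptions~\ref{as2}--\ref{as4} hold at $\bar x$. Then all but finitely many trials are accepted, and $x^k\to\bar x\in S$. The measure $\omega_k$ tends to zero $Q$-superlinearly, and $\dist(x^k,S)$ and $\|x^k-\bar x\|$ tend to zero $R$-superlinearly. For $\rho=1$, these rates are $Q$-quadratic and $R$-quadratic.
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:global}, $\omega_k\to0$ and $\bar x\in X$. Let $K$ run through a subsequence with $x^K\to\bar x$. We claim that there is a constant $c_b$ such that $\dist(x^K,S)\le c_b\omega_K$ for all large $K$. If $x^K$ is a fallback output, this follows from Lemma~\ref{lem:global}(i) and \eqref{eq:dist} with $a=0$, since $R_L(x^K)\le\omega_K^2$. If $x^K$ is an accepted Newton point, then $\|x^K-x^{K-1}\|^2\le\omega_K\le\omega_{K-1}\to0$. So $x^{K-1},x^K\in U$ for large $K$, and Lemma~\ref{lem:dist} applies.

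Take $\nu$ and $c_\omega$ from Theorem~\ref{thm:local} for this $c_b$. Fix a large $K$ in the subsequence such that, in addition, $x^K\in\mathbb B_\epsilon(\bar x)$, $\omega_K\le\nu$, and $c_\omega\omega_K^\rho\le\theta$. Let $k\ge K$, and suppose that the trials at $K,\dots,k-1$ were accepted. Then the trials at $K,\dots,k$ form a finite run of the local method, and Theorem~\ref{thm:local} gives
\[
\widehat\omega_{k+1}\le c_\omega\omega_k^{1+\rho}\le c_\omega\omega_K^\rho\,\omega_k\le\theta\omega_k .
\]
Thus the trial at $k$ is accepted too. By induction, $\{x^k\}_{k\ge K}$ is an infinite run of the local method. Theorem~\ref{thm:local} shows that it converges to a point of $S$ at the stated rates, and this point must be $\bar x$.
\end{proof}

\begin{remark}
The boundedness hypothesis in Theorem~\ref{thm:main} can be dropped. It was needed only to ensure that $\omega_K\to0$ along the subsequence (which gives $\bar x\in X$), and that $\omega_{K-1}\to0$ when $x^K$ is an accepted Newton point. Both facts are clear if there are finitely many fallback steps. Otherwise let $x^j$, with $j=j(K)\to\infty$, be the last fallback output up to index $K$. For $j\le i<K$, we have $\|d^i\|^2\le\omega_{i+1}\le\theta^{i+1-j}\omega_j$, so $\|x^K-x^j\|=O(\sqrt{\omega_j})$. Since $\nabla F$ is Lipschitz on $\dom g$ and $x^K\to\bar x$, inequality \eqref{eq:fallback} gives $\omega_j=O(\tau_{j-1}(1+\omega_j))$. Hence $\omega_j\to0$, and both facts follow because $\omega_i\le\omega_j$ for $j\le i\le K$.
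\end{remark}

\end{document}
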